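# Fixed-Confidence Change Point Identification on Fine Grids: When Searching Helps to Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

To identify the change points of a piecewise constant bandit, a learner must find them among $K$ arms and certify them at confidence $1-\delta$. We ask whether the samples spent on the first task count toward the second. For Gaussian rewards and well-separated change points, we determine the optimal expected sample complexity, including its leading constant, for every relative growth of $\log K$ and $\log(1/\delta)$. If the number of change points is unknown, the two costs add. If it is known, they overlap, and the complexity is the value of an explicit convex program. For one change point this value has a closed form with a phase transition. For two, the optimal allocation can require searching below channel capacity. Not knowing the number of change points costs a factor of at most $7-4\sqrt2\approx1.343$, and this constant is sharp.

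## 1. Introduction

The load at which a queue saturates, or the temperature at which a material changes phase, often has to be located both precisely and reliably from expensive measurements. Lazzaro and Pike-Burke (2025a) model this as a bandit problem whose means are piecewise constant across $K$ ordered arms. They consider *Exact* policies, which know that there are $N$ change points, and *Any* policies, which must return $N$ out of an unknown number. As $\delta\to0$ with $K$ fixed, they show that an Any policy needs $8\log(1/\delta)/\Delta^2$ samples per jump of size $\Delta$. Knowing $N$ saves at most a factor of two, and saves nothing when $N=1$.

In that limit, finding a change point is free and only certifying it has a cost. When the arms discretize a continuum, however, $\log K$ can easily be as large as $\log(1/\delta)$. This raises a question: **do the samples used to find a change point help to certify it?**

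There is a reason to expect so. If the means on both sides of a jump were known, certifying it would cost only $4\log(1/\delta)/\Delta^2$, and the search samples are informative about these means. There is also a reason for doubt, because the search chooses its answer to fit those same samples.

We answer the question with matching upper and lower bounds. Let $C(\Delta)$ be the capacity of the Gaussian channel with two inputs at distance $\Delta$. For a single jump, put $S=\log K/C(\Delta)$ and $V=8\log(1/\delta)/\Delta^2$. To first order, an optimal Any policy uses $S+V$ samples, while an optimal Exact policy uses

$$
\max\left\{\frac{S+V+\sqrt{S^2+V^2}}{2},\ \frac{8}{\Delta^2}\log\frac K\delta\right\}.
$$

Our main result extends this to every $N$ (Theorems 5.1 and 5.6). The lower bound combines three kinds of constraints on where a policy samples. The upper bound uses a stopping rule that reuses the search samples and pays exactly for their selection bias. Comparing the two objectives gives the sharp price of not knowing $N$ (Theorem 5.4).

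## 2. Related Work

**Change Points Across the Action Space.** For fixed $K$, Lazzaro and Pike-Burke (2025a, Theorems 5.2 and 5.7) place the Exact constant between $4\sum_j\Delta_j^{-2}$ and $8\sum_j\Delta_j^{-2}$, using the framework of Garivier and Kaufmann (2016). Their algorithms play every arm at least once. Lazzaro and Pike-Burke (2025b) obtain logarithmic dependence on the resolution for one change point under a fixed budget.

The closest work is Graf and Thuot (2026). For the Any objective at precision $\eta$, they give upper and lower bounds consisting of a detection term and a term of order $\sum_j\Delta_j^{-2}\log(1/(\delta\eta))$. They allow arbitrary spacings and sub-Gaussian noise, but do not determine leading constants. We work with Gaussian noise and spacings for which detection is of lower order, and we obtain the leading constant for both objectives. Our policy shares their outline of detecting, estimating, refining and verifying. Their verification uses only fresh samples.

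**Noisy Binary Search.** For comparisons flipped with a known probability, Gu and Xu (2023) show that the complexity is, to first order, a capacity term *plus* a confirmation term. We borrow their idea of counting the queries adjacent to the target separately. Gretta and Price (2023) obtain the sharp coefficient of $\log K$ for monotone coins with a known target value, with an additive term of order $\log(1/\delta)$.

Our search routine is posterior matching (Horstein, 1963; Burnashev and Zigangirov, 1974; Shayevitz and Feder, 2011). A random shift and a second search among the queried points both appear in Dereniowski et al. (2021).

**Feedback Coding and Sequential Tests.** Searching, confirming and restarting is the scheme of Yamamoto and Itoh (1979). Unknown channels with unrestricted encoders are studied by Tchamkerten and Telatar (2006) and Mahajan and Tatikonda (2009). Our statistics are likelihood ratios minimized over a null parameter, as in Wasserman et al. (2020).

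## 3. Problem Setting

In round $t$ the learner plays $A_t\in[K]$ and observes $Y_t=\mu_{A_t}+\varepsilon_t$, with independent standard Gaussian noise. We write $\varphi$ for the standard Gaussian density and $D$ for KL divergence.

An environment $(\theta,x)\in\mathcal V_{K,m}$ has change points $x_1<\dots<x_m$ in $[K-1]$, at least two apart. Put $x_0=0$ and $x_{m+1}=K$. The arms of *plateau* $i$, namely $(x_i,x_{i+1}]$, have mean $\theta_i$. The jumps are $\Delta_j=|\theta_j-\theta_{j-1}|>0$, with decreasing rearrangement $\Delta_{(j)}$.

A policy may be randomized. It stops at a time $\tau$ and returns a set $\hat x$ of size $N$.

**Definition 3.1** (Lazzaro and Pike-Burke, 2025a). A policy is *Exact-$(N,\delta)$* if, on every environment in $\mathcal V_{K,N}$, it stops almost surely and $\mathbb P(\hat x=x)>1-\delta$. It is *Any-$(N,\delta)$* if, on every environment in $\bigcup_{m\ge N}\mathcal V_{K,m}$, it stops almost surely and $\mathbb P(\hat x\subseteq x)>1-\delta$.

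A policy can avoid searching at one particular $x$ by guessing it. We therefore fix the levels $\theta$ and take the worst case over locations. For $0<s<1/(m+1)$, let $\mathcal X_K(s)$ be the set of locations for which every plateau has at least $sK$ arms, and define

$$
\bar\tau(\pi)=\max_{x\in\mathcal X_K(s)}\mathbb E_{\pi,(\theta,x)}[\tau].
$$

The learner knows neither $\theta$ nor $s$, and must be correct on all the environments in Definition 3.1. Throughout, $\delta\le1/2$ and

$$
k=\log K,\qquad L=\log(1/\delta),\qquad \Lambda=k+L.
$$

Constants in $O(\cdot)$, and the meaning of "large", depend only on $\theta$ and $s$.

**Two information quantities.** Let $P^-$ and $P^+$ be unit-variance Gaussians whose means differ by $\Delta$. For $\ell,r\ge0$, define

$$
\Psi_\Delta(\ell,r)=\min_R\big\{\ell D(P^-\|R)+rD(P^+\|R)\big\},\qquad g_\Delta(\ell,r)=\frac{\Delta^2}{2}\,\frac{\ell r}{\ell+r}.
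$$

The minimum is over all distributions $R$. Restricting it to unit-variance Gaussians gives $g_\Delta$. With $Q=(\ell P^-+rP^+)/(\ell+r)$, every $R$ satisfies

$$
\ell D(P^-\|R)+rD(P^+\|R)=\Psi_\Delta(\ell,r)+(\ell+r)D(Q\|R). \tag{1}
$$

The capacity is $C(\Delta)=\Psi_\Delta(\frac12,\frac12)$, and we put $\gamma(\Delta)=8C(\Delta)/\Delta^2$. We use the following standard facts.

* **(F1)** Both $\Psi$ and $g$ are symmetric. As minima of nonnegative linear forms, they are nondecreasing, concave, positively homogeneous and superadditive. Also $\Psi\le g$.
* **(F2)** $\Psi_\Delta(\ell,r)\le C(\Delta)(\ell+r)$, with equality exactly when $\ell=r$. To see this, take $R=(P^-+P^+)/2$ in (1).
* **(F3)** $C$ is nondecreasing, $0<C\le\log2$, and $\gamma<1$. Moreover $\gamma(\Delta)\to1$ as $\Delta\to0$ (Guo et al., 2005).
* **(F4)** $|\partial_\Delta\Psi_\Delta(\ell,r)|\le(1+\Delta)(\ell+r)$. Indeed, with $p=\ell/(\ell+r)$ and $G$ standard Gaussian, $D(P^-\|Q)=-\mathbb E\log(p+(1-p)e^{\Delta G-\Delta^2/2})$. Its derivative is bounded in absolute value by $\mathbb E|G-\Delta|$, and the same holds for $D(P^+\|Q)$.

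A subscript $j$ on $\Psi$, $g$, $C$ or $\gamma$ means evaluation at $\Delta_j$.

## 4. Warm-Up: Exactly One Change Point

We first state the results for $N=1$, where everything is explicit. Appendix A derives them from Section 5.

### 4.1 Instance Dependent Lower Bound

With $S=k/C(\Delta)$ and $V=8L/\Delta^2$, let

$$
T_1=\max\left\{\frac{S+V+\sqrt{S^2+V^2}}2,\ \frac{8(k+L)}{\Delta^2}\right\}. \tag{2}
$$

**Theorem 4.1.** *For large $K$, every Exact-$(1,\delta)$ policy satisfies $\bar\tau\ge(1-\delta)T_1-O(\log\Lambda)$.*

The two terms correspond to two ways of being wrong. Suppose a policy takes $T$ samples, of which $S$ are needed to reach the change point.

First, the change could be one arm away from the estimate. To exclude this, the policy compares the $(T-S)/2$ samples of the disputed arm with all $T/2$ samples of the opposite plateau. This requires $1/T+1/(T-S)\le2/V$, which gives the first term.

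Second, the change could be far away, so that the search was only fitting noise. All $T$ samples are evidence against this. However, the search had about $K$ locations to choose from, so the evidence must reach $k+L$ instead of $L$. This gives the second term.

### 4.2 Upper Bound and Phase Transition

**Theorem 4.2.** *There is an Exact-$(1,\delta)$ policy with $\bar\tau\le T_1+O(\Lambda^{9/10})$ for all $\theta$ and $s$.*

**Corollary 4.3.** *We have $T_1=8\log(K/\delta)/\Delta^2$ if and only if*

$$
\frac{\log K}{\log(1/\delta)}\le\rho(\Delta):=\frac{2\gamma(\Delta)-1}{2(1-\gamma(\Delta))}.
$$

*Hence there are two phases when $C(\Delta)>\Delta^2/16$, which holds for small $\Delta$. Otherwise the first term of (2) is always the larger.*

Both terms of (2) are smaller than $S+V$. So knowing that there is only one change point helps at first order whenever $\log K\asymp\log(1/\delta)$, although it does not help for fixed $K$.

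## 5. Identifying Multiple Change Points

### 5.1 Known number of changes

To each change point $j$ we attach four nonnegative variables. The variables $a_j$ and $b_j$ count samples at $x_j$ and $x_j+1$. The variables $\ell_j$ and $r_j$ count search samples on its left and right. Plateau $i$ then receives

$$
n_i=b_i+r_i+a_{i+1}+\ell_{i+1}
$$

samples, where terms with index $0$ or $N+1$ are omitted. Let $T^{\rm ex}(k,L)$ be the minimum of $\sum_j(a_j+b_j+\ell_j+r_j)$ subject to the following constraints, for every $j\in[N]$:

$$
\Psi_j(\ell_j,r_j)\ge k, \tag{P1}
$$

$$
g_j(n_{j-1},b_j)\ge L,\qquad g_j(a_j,n_j)\ge L, \tag{P2}
$$

$$
g_j(n_{j-1},b_j+r_j)\ge k+L,\qquad g_j(a_j+\ell_j,n_j)\ge k+L. \tag{P3}
$$

This is a convex program in $4N$ variables, and its value is homogeneous in $(k,L)$. By (F1), the *additive allocation*

$$
\ell_j=r_j=\frac{k}{2C_j},\qquad a_j=b_j=\frac{4L}{\Delta_j^2} \tag{3}
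$$

is feasible. Some minimizer has equality in (P1), because we can scale down $(\ell_j,r_j)$ and add what is removed to $(a_j,b_j)$. We call such a minimizer *normalized*.

**Theorem 5.1.** *For large $K$, every Exact-$(N,\delta)$ policy satisfies*

$$
\bar\tau\ge(1-\delta)\,T^{\rm ex}(k,L)-O(\log\Lambda).
$$

See Appendix B for the proof. From now on let $S=\sum_{j\le N}k/C(\Delta_{(j)})$ and $V=\sum_{j\le N}8L/\Delta_{(j)}^2$.

**Proposition 5.2.**

*(a) We always have $T^{\rm ex}\ge S+V/2$. As $L/k\to0$, $T^{\rm ex}=S+V/2+O(L^2/k)$.*

*(b) Let $N=2$, $\Delta_1=\Delta_2$ and $0<L<(1/\gamma_1-1)k$. Then every normalized minimizer has $\ell_j\ne r_j$ for some $j$.*

By (a), on very fine grids the marginal cost of confidence is $4\sum_j\Delta_j^{-2}$. This is the constant in the lower bound of Lazzaro and Pike-Burke (2025a, Theorem 5.2).

By (b) and (F2), the optimal allocation can use a search that is slower than the capacity-achieving median search. It queries off the median, so that more samples land on the plateau where certification needs them.

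### 5.2 Unknown number of changes

An Any policy must allow for extra change points between a search sample and the candidate. This removes the overlap. For an environment with $m\ge N$ change points, put $T^{\rm any}(k,L)=S+V$.

**Theorem 5.3.** *For large $K$, every Any-$(N,\delta)$ policy satisfies $\bar\tau\ge(1-\delta)T^{\rm any}(k,L)-O(\log\Lambda)$.*

Theorem 5.6 below shows that both lower bounds are attained. The ratio $T^{\rm any}/T^{\rm ex}$ is therefore the price of not knowing the number of change points.

**Theorem 5.4.** *Let $m=N$. The supremum of $T^{\rm any}/T^{\rm ex}$ over all $N$, $\theta$ and $k,L>0$ is $7-4\sqrt2$. For $N=1$ the supremum is $4-2\sqrt2\approx1.172$.*

Theorem 5.3 is proved in Appendix B. Proposition 5.2 and Theorem 5.4 are proved in Appendix C.

### 5.3 Search-and-Certify Approach and Upper Bounds

Our policy, Search and Certify (SC), has an Exact mode and an Any mode. It runs independent *attempts*, with $L$ replaced by $L+1,L+2,\dots$, until one is accepted. It then returns that attempt's estimates. We describe an attempt with a generic parameter $L$, writing

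$$
\Lambda=k+L,\qquad B=\lceil\Lambda^{1/8}\rceil,\qquad k'=k+\Lambda^{9/10},\qquad L'=L+\Lambda^{9/10}.
$$

#### 5.3.1 Sampling rule

**Algorithm 1 (one attempt of SC).**

1. **Pilot.** Play each arm of the grid $\{1+\lfloor i(K-1)/B\rfloor:0\le i\le B\}$ exactly $\lceil\Lambda^{3/4}\rceil$ times. A *cell* is the closed interval between two consecutive grid arms. Let $I_1^0,\dots,I_N^0$, from left to right, be the cells with the $N$ largest absolute differences between the empirical means at their endpoints. Call these means $\hat\theta_j^-$ and $\hat\theta_j^+$, and put $\hat\Delta_j=|\hat\theta_j^+-\hat\theta_j^-|$. Reject if there are fewer than $N$ cells or some $\hat\Delta_j<\Lambda^{-1/4}$.

2. **Allocation.** For the parameters $(\hat\Delta,k',L')$, let $(a_j,b_j,\ell_j,r_j)_j$ be a normalized minimizer in Exact mode, and the allocation (3) in Any mode. Put
$$p_j=\frac{\ell_j}{\ell_j+r_j},\qquad \varphi_j^\pm=\varphi(\cdot-\hat\theta_j^\pm),\qquad Q_j=p_j\varphi_j^-+(1-p_j)\varphi_j^+.$$

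3. **Search.** For each $j$, run the stages $u=1,\dots,B$ described below. They produce intervals $I_j^0\supseteq I_j^1\supseteq\dots\supseteq I_j^B$. Reject unless every $I_j^B$ has the form $\{y_j,y_j+1\}$.

4. **Confirmation.** For each $j$, play $y_j$ exactly $\lceil a_j\rceil$ times and $y_j+1$ exactly $\lceil b_j\rceil$ times. The estimates are $y_1<\dots<y_N$.

**One stage.** Write $I_j^{u-1}=[\alpha,\alpha+w]$ and draw $\xi$ uniformly from $[0,1]$. For $z\in[0,1]$, let $A(z)$ be the integer $\alpha+\lceil w(2z-\xi)\rceil$, clipped to $I_j^{u-1}$. Start from the density $f_0=1$ on $[0,1]$, and let $h_j=\lceil(\ell_j+r_j)/B\rceil$.

For $t=1,\dots,h_j$, choose $z_t$ with $\int_{z_t}^1f_{t-1}=p_j$, play $A(z_t)$, observe $Y_t$, and set

$$
f_t(z)=\frac{f_{t-1}(z)}{Q_j(Y_t)}\times\begin{cases}\varphi_j^-(Y_t),&z\ge z_t,\\ \varphi_j^+(Y_t),&z<z_t.\end{cases}
$$

These $h_j$ observations are the *search samples* of the stage.

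Next, sort the distinct arms just played, together with $\alpha$ and $\alpha+w$, and bisect this list. At each step, play the middle element $\lceil\Lambda^{1/2}\rceil$ times. It becomes the new left end if its empirical mean is closer to $\hat\theta_j^-$ than to $\hat\theta_j^+$, and the new right end otherwise. The two consecutive elements that remain are the endpoints of $I_j^u$. In particular,

$$
\text{no search sample of stage }u\text{ lies strictly inside }I_j^u. \tag{4}
$$

#### 5.3.2 Stopping rule

For a family of samples, each assigned a density $q_t$, define its *score* as

$$
\min_{c\in\mathbb R}\sum_t\log\frac{q_t(Y_t)}{\varphi(Y_t-c)}.
$$

The minimizing $c$ is the sample mean. Put $y_0=0$ and $y_{N+1}=K$. For $j\in[N]$ and $0\le u\le B$, consider three groups of samples.

* **(i)** The confirmation samples of index $j$. They get $q_t=\varphi_j^-$ at $y_j$ and $q_t=\varphi_j^+$ at $y_j+1$.
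* **(ii)** The search samples of index $j$ from stages after $u$. They get $q_t=Q_j$.
* **(iii)** The search samples of index $j$ from stages before $u$, and the search and confirmation samples of index $j-1$, keeping only those taken in $(y_{j-1},y_j]$. They get $q_t=\varphi_j^-$.

Let $Z_j$ be the score of group (i), and let $Z^-_{j,u}$ be the score of all three groups together. Define $Z^+_{j,u}$ in the same way, using index $j+1$, the interval $(y_j,y_{j+1}]$ and the density $\varphi_j^+$ in (iii).

The score $Z^\pm_{j,u}$ tests the hypothesis that search $j$ lost its change point in stage $u$. Under that hypothesis, the later samples were sorted into left and right by noise alone. They are therefore scored with the mixture $Q_j$, which ignores the sorting.

Let $\beta=L+\log\big(1+2N(N+1)(B+1)\big)$.

* In **Exact mode**, accept if $Z_j\ge\beta/2$ and $Z^\pm_{j,u}\ge\beta$ for all $j$, all $u$ and both signs.
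* In **Any mode**, accept if $Z_j\ge\beta$ for all $j$.

**Proposition 5.5.** *An attempt is accepted with an incorrect answer with probability at most $e^{-L}$. This holds on all of $\mathcal V_{K,N}$ in Exact mode, and on every environment in Any mode.*

**Theorem 5.6.** *In Exact mode, SC is an Exact-$(N,\delta)$ policy, and for all $\theta$ and $s$,*

$$
\bar\tau\le T^{\rm ex}(k,L)+O(\Lambda^{9/10}).
$$

*In Any mode, it is an Any-$(N,\delta)$ policy with $\bar\tau\le T^{\rm any}(k,L)+O(\Lambda^{9/10})$.*

The proofs are in Appendices D and E. Both $T^{\rm ex}$ and $T^{\rm any}$ are of order $\Lambda$. Hence SC is optimal up to a factor $1+o(1)$ as $\delta\to0$, uniformly over all large $K$.

## 6. Numerical Illustration

The table evaluates the leading terms for one change point at $K=1/\delta$, in units of $\log(1/\delta)$. It uses $C(1)\approx0.1114$ and $C(2)\approx0.3368$. These are values of the formulas, not simulation results.

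| $\Delta$ | Fixed-$K$ formula $V$ | First term of (2) | Second term of (2) | $T^{\rm any}$ | $\rho(\Delta)$ |
|---|---|---|---|---|---|
| 1 | 8 | 14.5 | **16** | 17.0 | 3.6 |
| 2 | 2 | **4.27** | 4 | 4.97 | 0.53 |

The Exact complexity is in bold. The two rows lie in different phases. In both, the complexity is at least twice what the fixed-$K$ formula gives.

## 7. Discussion and Future Work

Search samples help to certify a change point when the number of changes is known, and the program (P1)–(P3) gives the exact amount. When the number is unknown, they do not help at first order.

Our results concern leading terms, for fixed levels and plateaus that occupy a fixed fraction of the arms. We have not optimized the remainder $\Lambda^{9/10}$, and SC is not tuned for small samples. It remains open to find the second-order term, and to find sharp constants when plateaus are so short that the detection cost of Graf and Thuot (2026) matters.

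## References

Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 1974.

Dereniowski, D., Łukasiewicz, A., and Uznański, P. Noisy (binary) searching: simple, fast and correct. arXiv:2107.05753, 2021.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Graf, M. and Thuot, V. The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252, 2026.

Gretta, L. and Price, E. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

Gu, Y. and Xu, Y. Optimal bounds for noisy sorting. *STOC*, 2023. arXiv:2302.12440.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

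Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Lazzaro, J. and Pike-Burke, C. Fixed-confidence multiple change point identification under bandit feedback. *ICML*, 2025a. arXiv:2507.08994.

Lazzaro, J. and Pike-Burke, C. Fixed-budget change point identification in piecewise constant bandits. *AISTATS*, 2025b. arXiv:2501.12957.

Mahajan, A. and Tatikonda, S. Opportunistic capacity and error exponent regions for compound channel with feedback. arXiv:0911.2023, 2009.

Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.

Tchamkerten, A. and Telatar, İ. E. Variable length coding over an unknown channel. *IEEE Trans. Inf. Theory*, 2006.

Wasserman, L., Ramdas, A., and Balakrishnan, S. Universal inference. *PNAS*, 2020.

Yamamoto, H. and Itoh, K. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory*, 1979.

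# Appendix

## A. Proofs for Section 4

Theorems 4.1 and 4.2 follow from Theorems 5.1 and 5.6 once we show that $T^{\rm ex}=T_1$ for $N=1$.

The program is convex and invariant under reflection, so we may take $a=b$ and $\ell=r$. After normalizing, $\ell=S/2$. If $T$ is the objective, then $n_0=n_1=T/2$ and $a=(T-S)/2$. Constraint (P2) becomes

$$
T>S\qquad\text{and}\qquad\frac1T+\frac1{T-S}\le\frac2V.
$$

This says that $T$ is at least the larger root of $2T^2-2(S+V)T+SV$, which is the first term of (2). Constraint (P3) becomes $\Delta^2T/8\ge k+L$, which gives the second term.

For Corollary 4.3, write the second term as $V+\gamma S$. It is at least the first term exactly when $V+(2\gamma-1)S\ge\sqrt{S^2+V^2}$. This fails for $\gamma\le1/2$. For $\gamma>1/2$, squaring gives the equivalent condition $2\gamma(1-\gamma)S\le(2\gamma-1)V$. Since $\gamma S/V=k/L$, the corollary follows. ∎

## B. Proof of Theorems 5.1 and 5.3

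**Change of measure.** Run a policy under two assignments $\nu,\nu'$ of mutually absolutely continuous reward laws. Let $\sigma$ be an almost surely finite stopping time, and let $E$ be an event determined at time $\sigma$. By Kaufmann et al. (2016, Lemma 1),

$$
\mathbb E\sum_{t\le\sigma}D(\nu_{A_t}\|\nu'_{A_t})\ \ge\ \mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\ \ge\ \mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2, \tag{5}
$$

where kl is the binary relative entropy. By convexity of kl, (5) still holds when $\nu,\nu',\sigma,E$ depend on a random $x$ with the same law under both measures. We include the policy's internal randomness in the initial $\sigma$-field.

**The prior.** Let $M=\lfloor(\frac1{m+1}-s)K/2\rfloor$, and put

$$
W_j=\Big\lfloor\frac{jK}{m+1}\Big\rfloor+[M],\qquad \bar W_j=W_j\cup(W_j+1).
$$

Draw the $x_j$ independently and uniformly from the $W_j$. For large $K$, every plateau then has at least $sK+5$ arms, and $\log M=k-O(1)$.

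All expectations below include this draw, so $\bar\tau\ge\mathbb E\tau$. We may assume $\mathbb E\tau\le S+V=O(\Lambda)$, since otherwise both theorems hold.

Define the following expected numbers of plays:

* $a_j$ and $b_j$ for the arms $x_j$ and $x_j+1$;
* $\ell_j$ and $r_j$ for the arms of $\bar W_j$ below $x_j$ and above $x_j+1$;
* $n_i$ for the whole of plateau $i$.

Finally, let $\kappa_j=\mathbb P(x_j\in\hat x)$.

**Lemma B.1.** *We have $\Psi_j(\ell_j,r_j)\ge\kappa_jk-O(\log\Lambda)$.*

*Proof.* Let $Q$ be a Gaussian mixture attaining the minimum that defines $\Psi_j(\ell_j,r_j)$. Under $\mathbb P'$, give every arm of $\bar W_j$ the law $Q$ and leave the other arms unchanged. The history is then independent of $x_j$.

Put $n=\lceil\Lambda^2\rceil$. Let $\sigma$ be the minimum of $\tau$, $n$, and the number of rounds before the first play of $x_j$ or $x_j+1$. Let $E$ be the event that one of these two arms is played by round $\min(\tau,n)$, or that $\tau\le n$ and $x_j\in\hat x$. Then $E$ is determined at time $\sigma$, and

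$$
\mathbb P'(E)\le\frac{2n+N}{M},\qquad \mathbb P(E)\ge\kappa_j-\frac{\mathbb E\tau}{n}=\kappa_j-O(1/\Lambda).
$$

Neither arm is played up to time $\sigma$, so the left side of (5) is at most $\Psi_j(\ell_j,r_j)$. This proves the lemma if $M\ge2n+N$. Otherwise $k=O(\log\Lambda)$ and the claim is trivial. ∎

**Proof of Theorem 5.1.** Here $\kappa_j\ge1-\delta$. We apply (5) with $\sigma=\tau$ and $E=\{\hat x=x\}$ to two alternatives. In both, $\theta_{j-1}$ is replaced by a number $c$. For all but at most two values of $c$, the alternatives lie in $\mathcal V_{K,N}$.

*Near alternative.* Move $x_j$ to $x_j+1$. Then $\mathbb P'(E)\le\delta$, so

$$
\tfrac12n_{j-1}(\theta_{j-1}-c)^2+\tfrac12b_j(\theta_j-c)^2\ge(1-\delta)L-\log2.
$$

*Far alternative.* Move $x_j$ to $\max\bar W_j$, which is not in $W_j$. Given the other change points, this environment does not depend on $x_j$. The $M$ possible values of $x_j$ give $M$ distinct wrong answers in it. Hence $\mathbb P'(E)\le\delta/M$, and

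$$
\tfrac12n_{j-1}(\theta_{j-1}-c)^2+\tfrac12(b_j+r_j)(\theta_j-c)^2\ge(1-\delta)(k+L)-O(1).
$$

The infima of the two left sides over $c$ are $g_j(n_{j-1},b_j)$ and $g_j(n_{j-1},b_j+r_j)$. The reflected inequalities follow by changing $\theta_j$ and moving $x_j$ to $x_j-1$ or to $\min W_j-1$.

Now add the plays outside $\bigcup_j\bar W_j$ to an $a$- or $b$-variable of the same plateau. This preserves all the inequalities. It also makes the $n_i$ agree with their definition in Section 5.1, and makes the objective equal to $\mathbb E\tau$.

Together with Lemma B.1, we have (P1)–(P3) for the parameters $((1-\delta)k,(1-\delta)L)$, up to deficits of $O(\log\Lambda)$. By superadditivity, adding $O(\log\Lambda)$ to every variable removes the deficits. Homogeneity of $T^{\rm ex}$ completes the proof. ∎

**Proof of Theorem 5.3.** Give both $x_j$ and $x_j+1$ the mean $(\theta_{j-1}+\theta_j)/2$, as in Lazzaro and Pike-Burke (2025a). The resulting environment lies in $\mathcal V_{K,m+1}$ and has no change at $x_j$. Applying (5) to $E=\{x_j\in\hat x\}$ gives $(a_j+b_j)\Delta_j^2/8\ge\kappa_jL-\log2$. Lemma B.1 and (F2) give $C_j(\ell_j+r_j)\ge\kappa_jk-O(\log\Lambda)$. Therefore

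$$
\mathbb E\tau\ge\mathbb E\sum_{j:\,x_j\in\hat x}\Big(\frac k{C_j}+\frac{8L}{\Delta_j^2}\Big)-O(\log\Lambda).
$$

With probability at least $1-\delta$ the sum has $N$ terms. It is then at least $S+V$, because $C$ is nondecreasing. ∎

## C. Proof of Proposition 5.2 and Theorem 5.4

Write $H(n,b)=nb/(n+b)$, so that $g_j=\Delta_j^2H/2$. By (P1) and (F2), every feasible point has $\sum_j(\ell_j+r_j)\ge S$.

**Proof of Proposition 5.2(a).** Since $H(n,b)\le b$, constraint (P2) implies

$$
a_j,\ b_j\ge2L/\Delta_j^2. \tag{6}
$$

This gives the lower bound.

For the upper bound, take $\ell_j=r_j=k/(2C_j)$, and let $a_j=b_j$ solve $g_j(\ell_j,b_j)=L$. Then $b_j=2L/\Delta_j^2+O(L^2/k)$, and (P1) and (P2) hold. Constraint (P3) holds for small $L/k$, because $g_j(\ell_j,r_j)=k/\gamma_j$ and $\gamma_j<1$. ∎

**Proof of Proposition 5.2(b).** Suppose a normalized minimizer has $\ell_j=r_j$ for both $j$. Averaging it with its reflection gives a minimizer with

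$$
a_1=b_2=a,\qquad b_1=a_2=b,\qquad \ell_1=r_2=\ell,\qquad r_1=\ell_2=r,
$$

where $\ell=r=k/(2C_1)$. Here $n_0=a+\ell$ and $n_1=2(b+r)$. Constraint (P3) is slack, since $g_1(\ell,r)=k/\gamma_1>k+L$.

Consider the program restricted to these four variables, with objective $a+b+\ell+r$. It is strictly feasible, and all four variables are positive at our point. So there are KKT multipliers $\omega,\omega_0,\omega_1\ge0$ such that, with $\pi_0=\omega_0b^2/(n_0+b)^2$ and $\pi_1=2\omega_1a^2/(n_1+a)^2$,

$$
1=\pi_0+\omega\,\partial_\ell\Psi_1=\pi_1+\omega\,\partial_r\Psi_1=\pi_0+\frac{\omega_1n_1^2}{(n_1+a)^2}=\pi_1+\frac{\omega_0n_0^2}{(n_0+b)^2}.
$$

The two derivatives of $\Psi_1$ agree at $\ell=r$, so $\pi_0=\pi_1$. The last two equations then force $\omega_0,\omega_1>0$ and $b/n_0=\sqrt2\,a/n_1$.

Both constraints in (P2) are therefore tight. With $u=2L/\Delta_1^2$, this means $b=u(1+b/n_0)$ and $a=u(1+a/n_1)$. Hence $b>a$ and $n_1>2n_0$. It follows that $b/n_0>2a/n_1$, a contradiction. ∎

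**Proof of Theorem 5.4.** For every $\lambda\in[0,1]$ we have $H(n,b)\le\lambda^2n+(1-\lambda)^2b$. Apply this to the $2N$ constraints (P2) at a minimizer and add them. Since $\sum_in_i=T^{\rm ex}$ and $\sum_j(a_j+b_j)\le T^{\rm ex}-S$, we obtain

$$
V/2\le2\lambda^2T^{\rm ex}+(1-\lambda)^2(T^{\rm ex}-S).
$$

Taking $\lambda=1-1/\sqrt2$ gives $S+V\le(1+4\lambda^2)T^{\rm ex}=(7-4\sqrt2)T^{\rm ex}$.

For sharpness, let all jumps equal $\Delta=4$, so that $\gamma\le(\log2)/2<1/2$. By homogeneity only $k/L$ matters, so we may choose

$$
k/C=3-2\sqrt2,\qquad 8L/\Delta^2=4-2\sqrt2.
$$

Take $a_j=b_j=\sqrt2-1$ and $\ell_j=r_j=(3-2\sqrt2)/2$. Then add $1/2$ to $a_1$ and to $b_N$, so that every $n_i=1$.

* (P1) holds with equality.
* (P2) holds because $4H(1,\sqrt2-1)=4-2\sqrt2$.
* (P3) holds because $4H(1,\frac12)=\frac43>4-2\sqrt2+\gamma(3-2\sqrt2)$.

Thus $T^{\rm ex}\le N+1$, while $T^{\rm any}=(7-4\sqrt2)N$. Now let $N\to\infty$.

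For $N=1$, (2) gives $T_1\ge(1+1/\sqrt2)(S+V)/2$, so the ratio is at most $4-2\sqrt2$. By Corollary 4.3, equality holds when $\Delta=4$ and $S=V$. ∎

## D. Proof of Proposition 5.5

Condition on the pilot, whatever its outcome. The number of remaining rounds is then bounded. Consider a product of factors $q_t(Y_t)/\varphi(Y_t-\mu_{A_t})$. If the inclusion of round $t$ and the density $q_t$ are both decided before $Y_t$ is seen, the product has mean one. By Markov's inequality, it reaches $e^\beta$ with probability at most $e^{-\beta}$.

Call $y_j$ *false* if $\mu_{y_j}=\mu_{y_j+1}$. Which estimates are false is determined before Step 4. If $y_j$ is false, taking $c=\mu_{y_j}$ shows that $e^{Z_j}$ is at most such a product. In Any mode the error probability is therefore at most $Ne^{-\beta}\le e^{-L}$.

In Exact mode there are two cases.

**At least two false estimates.** Let $j$ and $j'$ be the first two false indices. Acceptance implies $Z_j+Z_{j'}\ge\beta$. This has probability at most $e^{-\beta}$.

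**Exactly one false estimate.** For each $j$, each $u$ and each true plateau $J$, define a product $E^-_{j,u,J}$ as follows. Take the samples and densities of groups (i)–(iii), drop the restriction to $(y_{j-1},y_j]$ in (iii), and keep only the rounds with $A_t\in J$. These choices are made before $Y_t$ is seen, so the product has mean one. Define $E^+_{j,u,J}$ symmetrically.

Suppose that $y_j$ is the only false estimate. There are exactly $N$ change points, so exactly one is missing from the output. It lies in at most one of the open intervals $(y_{j-1},y_j)$ and $(y_j,y_{j+1})$. Suppose it is not in the first; the other case is symmetric.

Let $J$ be the true plateau containing $y_j$ and $y_j+1$. It begins at $y_{j-1}+1$. Let $u$ be the least index with $I_j^u\subseteq J$, which exists because $I_j^B\subseteq J$. We claim that $Z^-_{j,u}$ and $E^-_{j,u,J}$ use the same samples.

* The samples in groups (i) and (ii) lie in $I_j^u\subseteq J$.
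* The samples of index $j-1$ lie at arms at most $y_j$. Such an arm is in $J$ exactly when it is in $(y_{j-1},y_j]$.
* Consider a stage $u'<u$ of search $j$. All its samples lie above $y_{j-1}$. The left endpoint of $I_j^{u'}$ is in $(y_{j-1},y_j]$. Its right endpoint lies beyond $J$, by minimality of $u$. By (4), each search sample of this stage is either in both $J$ and $(y_{j-1},y_j]$, or in neither.

Taking $c$ to be the mean on $J$ now gives $e^{Z^-_{j,u}}\le E^-_{j,u,J}$. So acceptance forces one of the $2N(N+1)(B+1)$ products to reach $e^\beta$.

A union bound over both cases gives an error probability of at most $\big(1+2N(N+1)(B+1)\big)e^{-\beta}=e^{-L}$. ∎

## E. Proof of Theorem 5.6

Fix $\theta$ and $x\in\mathcal X_K(s)$. Let $T$ denote $T^{\rm ex}$ or $T^{\rm any}$, according to the mode. We first analyze one attempt with $\Lambda$ large. All bounds are uniform in $K$ and $x$.

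### E.1 Length of an attempt

Call the pilot *good* if all its empirical means are within $\Lambda^{-1/3}$ of the truth. This fails with probability at most $2(B+1)\exp(-\Lambda^{1/12}/2)$.

Say that $[\alpha,\alpha+w]$ *brackets* $x_j$ if $\alpha\le x_j<\alpha+w$. Once $B\ge1/s$, each cell brackets at most one change point. After a good pilot, the selected cells therefore bracket $N$ change points with the largest jumps. Relabel these as $x_1,\dots,x_N$. Then $\hat\Delta_j=\Delta_j+O(\Lambda^{-1/3})$.

In Exact mode, take a minimizer for $(\Delta,k,L)$. By (F4), replacing $\Delta$ with $\hat\Delta$ changes each constraint by $O(\Lambda^{2/3})$. By superadditivity, adding $O(\Lambda^{9/10})$ to each variable makes it feasible for $(\hat\Delta,k',L')$. So the allocation of Step 2 has total at most $T+O(\Lambda^{9/10})$. In Any mode the same bound follows directly from (3) and (F4).

The pilot takes $O(\Lambda^{7/8})$ samples, the bisections take $O(B\Lambda^{1/2}\log\Lambda)$, and rounding adds $O(B)$.

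After any pilot that is not rejected, the length is at most polynomial in $\Lambda$. This follows from $\hat\Delta_j\ge\Lambda^{-1/4}$, (F3) and the feasibility of (3). Hence the expected length of an attempt is at most

$$
T(k,L)+O(\Lambda^{9/10}). \tag{7}
$$

### E.2 Probability of rejection

Condition on a good pilot. Let $\hat{\mathbb P}$ be the law under which every later sample of index $j$ has mean $\hat\theta_j^-$ at arms up to $x_j$, and mean $\hat\theta_j^+$ at the other arms. There are $O(\Lambda)$ such samples, so $D(\mathbb P\|\hat{\mathbb P})=O(\Lambda^{1/3})$.

We will show that $\hat{\mathbb P}(\text{reject})\le e^{-\Omega(\Lambda^{1/2})}$. Data processing and the second inequality in (5) then give

$$
\mathbb P(\text{reject})=O(\Lambda^{-1/6}). \tag{8}
$$

For the rest of this subsection we work under $\hat{\mathbb P}$. We write $\varepsilon_t$ for the noise under this law, and $d^\pm=(\hat\theta_j^\pm-c)^2/2$.

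**One stage.** Condition on the past, and suppose that $I_j^{u-1}=[\alpha,\alpha+w]$ brackets $x_j$. Put

$$
U=\frac12\Big(\frac{x_j-\alpha}{w}+\xi\Big).
$$

Then $A(z)\le x_j$ if and only if $z\le U$. Also, $U$ has density at most $2$ on $[0,1]$.

If $U$ were uniform on $[0,1]$, then $f_t$ would be its posterior density given $Y_1,\dots,Y_t$. By the choice of $z_t$, the $Y_t$ would then be i.i.d. with density $Q_j$. So any event about $(Y_t)_{t\le h_j}$ has at most twice its probability under this i.i.d. law.

Let $\psi=\log(Q_j/\varphi_j^-)$. This function is $\hat\Delta_j$-Lipschitz, and $Q_j$ is a mixture of two unit-variance Gaussians with bounded means. Thus $Y$ and $\psi(Y)$, once centered, are sub-Gaussian under $Q_j$ with variance proxy $O(1)$, uniformly in $p_j$. Consider the four sums

$$
\sum_{A_t\le x_j}\varepsilon_t,\qquad \sum_{A_t>x_j}\varepsilon_t,\qquad \sum_t\big(Y_t-\mathbb E_{Q_j}Y\big),\qquad \sum_t\big(\psi(Y_t)-\mathbb E_{Q_j}\psi\big) \tag{9}
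$$

over the search samples of the stage. The first two are martingales with sub-Gaussian increments, and each sum has $O(\Lambda)$ terms. So, except with probability $e^{-\Omega(\Lambda^{1/2})}$, all four are at most $\Lambda^{3/4}$ in absolute value and every bisection step is correct. Assume this from now on.

Subtracting the first two sums from the third shows that the numbers of search samples on the left and right of $x_j$ are

$$
\ell_j/B+O(\Lambda^{3/4})\qquad\text{and}\qquad r_j/B+O(\Lambda^{3/4}). \tag{10}
$$

The function $\log(Q_j/\varphi(\cdot-c))$ is $\psi$ plus an affine function. By (9), (1) and $\Psi_{\hat\Delta_j}(\ell_j,r_j)=k'$, we get, uniformly over bounded $c$,

$$
\sum_t\log\frac{Q_j(Y_t)}{\varphi(Y_t-c)}=\frac{\ell_jd^-+r_jd^+-k'}{B}+O(\Lambda^{3/4}). \tag{11}
$$

We also have the identity

$$
\log\frac{\varphi_j^\pm(Y)}{\varphi(Y-c)}=d^\pm+(\hat\theta_j^\pm-c)(Y-\hat\theta_j^\pm). \tag{12}
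$$

With (9) and (10), it gives $\sum_t\log\frac{\varphi(\varepsilon_t)}{\varphi(Y_t-c)}=(\ell_jd^-+r_jd^+)/B+O(\Lambda^{3/4})$. Subtracting (11),

$$
\log f_{h_j}(U)=\sum_t\log\frac{\varphi(\varepsilon_t)}{Q_j(Y_t)}=\frac{k'}B+O(\Lambda^{3/4})\ge\frac kB+\log8.
$$

The last step uses $\frac9{10}-\frac18>\frac34$.

Let $z^-\le U<z^+$ be consecutive points of $\{0,1,z_1,\dots,z_{h_j}\}$. The probability density $f_{h_j}$ is constant on $[z^-,z^+)$, so $z^+-z^-\le K^{-1/B}/8$. Since $A(0)=\alpha$ and $A(1)=\alpha+w$, both of the arms $A(z^-)\le x_j<A(z^+)$ belong to the bisection list. Hence $I_j^u$ brackets $x_j$ and has width at most $1+wK^{-1/B}/4$.

**All stages.** Take a union bound over the $NB$ stages. Except with probability $e^{-\Omega(\Lambda^{1/2})}$, all of them behave as above, and each of the $2N$ confirmation noise sums is at most $\Lambda^{3/4}$ in absolute value. On this event, $I_j^B$ has width at most $\frac43+\frac14<2$. Thus $y_j=x_j$ for all $j$.

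**The scores.** By (3) or (6), each scored family contains $\Omega(\Lambda^{9/10})$ confirmation samples. Its total noise consists of $O(B)$ of the sums controlled above, so it is $O(\Lambda^{7/8})$. Its sample mean, which is the minimizing $c$, is therefore bounded.

By (12),

$$
Z_j=a_jd^-+b_jd^++O(\Lambda^{3/4})\ge g_{\hat\Delta_j}(a_j,b_j)-O(\Lambda^{3/4}).
$$

In Any mode, $g_{\hat\Delta_j}(a_j,b_j)=L'$. In Exact mode it is at least $L'/2$, by (6). Since $\beta=L+O(\log\Lambda)$, the tests on $Z_j$ pass.

It remains to treat $Z^-_{j,u}$ in Exact mode. Put $\lambda=(B-u)/B$. By (10), the number of samples scored with $\varphi_j^-$ is $n_{j-1}-\lambda\ell_j+O(\Lambda^{7/8})$, where the error term includes the omitted stage $u$. For these samples, $\sum_t(Y_t-\hat\theta_j^-)=O(\Lambda^{7/8})$. Here we used (9) and $|\hat\theta^+_{j-1}-\hat\theta_j^-|\le2\Lambda^{-1/3}$.

Apply (12) to groups (i) and (iii), and (11) to the $B-u$ stages of group (ii). At the minimizing $c$ we obtain

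$$
\begin{aligned}
Z^-_{j,u}&=(n_{j-1}-\lambda\ell_j)d^-+b_jd^++\lambda(\ell_jd^-+r_jd^+-k')+O(\Lambda^{7/8})\\
&=(1-\lambda)\big[n_{j-1}d^-+b_jd^+\big]+\lambda\big[n_{j-1}d^-+(b_j+r_j)d^+-k'\big]+O(\Lambda^{7/8}).
\end{aligned}
$$

The first bracket is at least $L'$ by (P2), and the second is at least $L'$ by (P3). Hence $Z^-_{j,u}\ge L'-O(\Lambda^{7/8})\ge\beta$. The same argument applies to $Z^+_{j,u}$. The attempt is accepted, which proves (8). Including the probability of a bad pilot does not change this bound.

### E.3 Restarts

Now let $L=\log(1/\delta)$ again, so that attempt $i$ uses $L+i$. By superadditivity, $T(k,L+i)\le T(k,L)+O(i)$.

For large $\Lambda$, (8) shows that every attempt is rejected with probability at most some $\epsilon=O(\Lambda^{-1/6})\le1/2$. The attempts are independent, so (7) gives

$$
\mathbb E\tau\le T(k,L)+O(\Lambda^{9/10})+\sum_{i\ge2}\epsilon^{\,i-1}O(\Lambda+i)=T(k,L)+O(\Lambda^{9/10}).
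$$

For bounded $\Lambda$, the first $O(1)$ attempts have bounded length and the estimates above apply to all later ones. So $\mathbb E\tau=O(1)$ in that case.

Every environment has its locations in $\mathcal X_K(s)$ for some $s>0$. Hence SC stops almost surely on every environment covered by Definition 3.1. Finally, by Proposition 5.5, its error probability is at most $\sum_{i\ge1}\delta e^{-i}<\delta$. ∎
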